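# Learning and universality in multi-agent congestion control

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study senders that share one network link and adjust their rates by gradient ascent on their own utilities. Thaker, Zaharia and Hashimoto observed that realistic delay penalties are not socially concave, and conjectured that learning with them is nevertheless tractable. We prove a dichotomy. With a convex penalty, gradient play contracts whenever the link is congested and no sender carries half of the traffic. With *any* non-convex penalty, suitably scaled, it is universal: nearly identical senders can reproduce every smooth flow on a compact manifold, to any accuracy, on a robust attractor. For S-shaped penalties this happens even when the pure Nash equilibrium is unique, fair and stable, and every sender has negligible regret. The delay can then be chaotic, and average utility can be an arbitrarily small fraction of its equilibrium value.

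## 1 Introduction

Senders on a shared link choose their rates without coordination. One modern approach to congestion control gives each sender a utility for throughput, delay and loss, and lets it climb the gradient [5, 16]. The guarantees for these protocols rest on *social concavity* [6].

Thaker, Zaharia and Hashimoto [20] showed that social concavity forces the delay penalty to be nearly linear. Real penalties look different: a voice call tolerates some delay, then degrades quickly, and finally becomes so bad that further delay hardly matters. Their two-sender simulations converged for both convex and concave penalties. They conjectured that realistic utilities are tractable, and used uniqueness of equilibrium as a guide to whether the outcome depends on initial conditions.

There is a good reason to expect simple behavior. However many senders there are, they interact through a single number, the load on the link.

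We show that this bottleneck places essentially no restriction on the dynamics. For every non-convex penalty, some population of senders emulates any prescribed dynamical system and displays its state in the queueing delay. The effect persists at arbitrarily small step sizes. Checking that the equilibrium is unique and stable does not rule it out. The main technical step is to show that a linear system that feeds back the square of one scalar signal is already universal.

Section 2 gives the model and Section 3 describes the penalties. Section 4 states the results, and Section 5 explains the mechanism. All proofs are in the appendices.

**Societal impact and ethics.** One aim of [20] is to judge a protocol before it is deployed. Our results show that three natural checks are insufficient in the worst case: uniqueness of equilibrium, linear stability, and low regret. We make no claim about how often the failure occurs in real networks.

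## 2 Model and Definitions

**Network model.** We use the model of [20]. Each of $n$ senders chooses a rate $x_i\ge0$ on a link of capacity $C$. The load is $S=\sum_i x_i$, and the queueing delay is $z=[(S-C)/C]_+$ time steps.

**Utility model.** Sender $i$ has weights $\alpha_i,\beta_i\ge 0$ and utility

$$u_i(x)=\min(C,S)\frac{x_i}{S}-\alpha_i x_i g_i(z)-\beta_i x_i\left[1-\frac CS\right]_+ .$$

Users judge delay in physical units, so we write $g_i(z)=G_i(Tz)$, where $T$ is the length of a time step. The *profile* $G_i$ is a nondecreasing $C^3$ function on $[0,\infty)$ with $G_i(0)=0$.

Utilities are homogeneous in $(x,C)$, so we may choose units with $C=T$. On a congested link the physical delay is then $q=S-T$, and

$$u_i=x_iP_i(q),\qquad P_i(q)=1-(1+\beta_i)\frac{q}{T+q}-\alpha_iG_i(q). \tag{1}$$

**Gradient play.** All senders use the same learning rate:

$$\dot x_i=\frac{\partial u_i}{\partial x_i}=P_i(q)+x_iP_i'(q). \tag{2}$$

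We work in the convex region $\mathcal R=\{x: S>C,\ 0<x_i<S/2\text{ for all }i\}$. The *regret* of sender $i$ at horizon $t$ is $\sup_{x'\ge0}\int_0^t[u_i(x',x_{-i})-u_i(x)]$.

**Attractors.** Let $\mathcal A$ be a compact invariant $C^1$ manifold of a flow $\Phi^t$. For $x\in\mathcal A$, let $N^t_x$ be the map induced by $D\Phi^t(x)$ on the normal space. Let $\mu^t_x$ be the minimum of $1$ and the least singular value of $D\Phi^t(x)$ on $T_x\mathcal A$. We call $\mathcal A$ *normally attracting* if, for some $K,c>0$,

$$\|N_x^t\|\le Ke^{-ct}\mu^t_x\qquad(x\in\mathcal A,\ t\ge0). \tag{3}$$

The definition for maps is the same. Such a manifold attracts an open set of initial states.

**Emulation.** A *target* consists of a closed manifold $M$, a smooth flow $\varphi^t$ on $M$, and a smooth function $h:M\to(0,\infty)$. A flow $\Phi^t$ *emulates* the target to accuracy $\delta$ if there are $k\ge1$, $\tau>0$ and a $C^1$ embedding $e$ of $M\times\mathbb T^k$ such that:

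1. the image of $e$ is normally attracting;
2. $e^{-1}\circ\Phi^\tau\circ e$ is at $C^1$ distance less than $\delta$ from $\varphi^1\times\mathrm{id}$.

Distances use a fixed Euclidean embedding of $M$, the inclusion $\mathbb T^k\subset\mathbb C^k$, and operator norms. The torus records the phases of carrier waves, which complete whole turns in time $\tau$.

A function $o$ of the state *transmits* $h$ if, for some $\omega>0$ and all $(p,\theta)\in M\times\mathbb T^k$,

$$\big|o(\Phi^t e(p,\theta))-h(p)\cos(\theta_1+\omega t)\big|<\delta\qquad(0\le t\le2\pi/\omega).$$

In words, $o$ oscillates with an amplitude that reads out $h$ along the emulated motion.

## 3 Delay profiles in networking

The measurements reviewed in [20] suggest a profile that is flat for small delays, convex near a threshold, and possibly concave after it. We call a profile *S-shaped* if it is convex up to some point and concave beyond it.

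Quality of experience is often modeled as decaying exponentially with impairment [10]. We therefore call an S-shaped profile $G=1-e^{-\Gamma}$ a *reference profile* if, for some $q_1>0$, we have $\Gamma'<1$ on $[0,q_1)$ and $\Gamma'=1$ on $[q_1,\infty)$. For example, fix a threshold $d\in(0,q_1)$ and let

$$\Gamma'(q)=\frac{(q-d)_+^4}{(q-d)_+^4+(q_1-q)_+^4}.$$

Then $G$ vanishes on $[0,d]$. Beyond $d$, the sign of $G''$ is that of $-(1/\Gamma')'-1$, which is nonincreasing because $1/\Gamma'$ is convex. So $G$ is S-shaped.

## 4 Limitations of gradient play

Convex profiles leave no room for complicated behavior in $\mathcal R$.

**Proposition 1.** *Suppose every $G_i$ is convex. For all $n$, $T$ and weights, two trajectories of (2) that stay in a compact subset of $\mathcal R$ approach each other exponentially. Every nonempty compact invariant subset of $\mathcal R$ is a single point.*

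Our main result is that every other profile lies at the opposite extreme.

**Theorem 1.** *Let $G$ be any profile that is not convex. For every target and every $\delta>0$, there are $n$, $T$ and positive weights $\alpha_i,\beta_i$ such that, when all senders use $G$:*

1. *gradient play emulates the target to accuracy $\delta$ on a manifold in $\mathcal R$;*
2. *an affine function of the delay $q$ transmits $h$;*
3. *$\alpha_i/\alpha_j<1+\delta$ and $\beta_i/\beta_j<1+\delta$ for all $i,j$.*

Thus a common profile supports universal dynamics in $\mathcal R$ if and only if it is not convex. Some heterogeneity is necessary: for identical senders, summing (2) gives a scalar equation for $S$, whose solutions are monotone.

### 4.1 Unique equilibria without convergence

The oscillations in Theorem 1 are small. If the senders' profiles may differ by an arbitrarily small amount, the oscillations can have any size.

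Write $\mathcal B(r)=\frac1{2\pi}\int_0^{2\pi}e^{r\cos\theta}\,d\theta$, which tends to infinity with $r$.

**Theorem 2.** *Fix a reference profile $G$, a loss weight $\beta\ge0$, a target, a delay $q_0>q_1+\max h$, and $\delta>0$. There are $n$, $T$ and S-shaped profiles $G_i$, each within $\delta$ of $G$ in $C^3$, such that the game with $\alpha_i=1$ and $\beta_i=\beta$ has the following properties.*

1. *It has exactly one pure Nash equilibrium. This equilibrium gives all senders the same rate, has delay $q_0$, and is linearly stable.*
2. *In the clock $ds=e^{-q}dt$, gradient play emulates the target to accuracy $\delta$, and $q-q_0$ transmits $h$. The manifold is also normally attracting in the original clock.*
3. *Along every trajectory on this manifold, each sender has regret less than $\delta$ at every horizon. Its long-run average utility is at most $e^{2\delta}/\mathcal B(\min h)$ times its equilibrium utility.*

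The change of clock leaves the trajectories unchanged. It only reflects that gradients are smaller when the delay is high.

### 4.2 Implications

**Corollary 1.** *In both theorems, the target and $\delta$ can be chosen so that every trajectory on the attractor has a positive Lyapunov exponent. For any target, the attractor persists under small changes of the weights. It also persists for the discrete update $x_i\leftarrow x_i+\eta\,\partial u_i/\partial x_i$ with every sufficiently small step $\eta>0$.*

In Theorem 2 each sender is always close to a best response. The small errors of many senders add up to a large oscillation in delay, which harms all of them. So the conjecture of [20] fails as a general convergence guarantee for the S-shaped utilities that motivated it.

These are worst-case results. The number of senders is large, and we give no bound on it. The scale $T$ grows in proportion to $n$, as do the loss weights in Theorem 1. The basins are open, but we do not claim that they are large. In particular, nothing here contradicts the two-sender simulations of [20].

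## 5 How one link carries a dynamical system

### 5.1 A single square

On a concave part of the profile there is an operating point where a sender's gradient is insensitive to the load to first order. A large population near that point behaves like the following system, with one coordinate for each type of sender:

$$\dot y_j=-\ell_jy_j+f_j(\sigma),\qquad f_j(\sigma)=-V_j\sigma+a\,\kappa(\ell_j)\sigma^2,\qquad\sigma=\sum_{j=1}^Jy_j. \tag{4}$$

**Proposition 2.** *Let $\kappa$ be continuous near $1$, with $\kappa(1)=1$. For every target and all $\delta,H,\tau_0>0$, there are $J$, $\ell_j\in(1-\delta,1+\delta)$, $V_j\in\mathbb R$ and $a>0$ such that:*

1. *system (4) emulates the target to accuracy $\delta$ with $\tau\ge\tau_0$, and $\sigma$ transmits $h$;*
2. *the origin is linearly stable;*
3. *$\sigma-\sum_jf_j(\sigma)/\ell_j$ has the sign of $\sigma$ for $0<|\sigma|\le H$.*

### 5.2 Networks of tones

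We choose the $V_j$ so that $\sigma$ resonates at a finite set $\Omega$ of positive integer frequencies. Squaring produces sums and differences of these frequencies. After averaging, the complex amplitudes obey

$$\dot w_\omega=\gamma_\omega w_\omega+c_\omega\Sigma_\omega,\qquad\Sigma_\omega=\sum_{\substack{\omega',\omega''\in\pm\Omega\\ \omega'+\omega''=\omega}}w_{\omega'}w_{\omega''},\qquad w_{-\omega}=\overline{w_\omega}. \tag{5}$$

Each tone has only two parameters. The additive structure of $\Omega$ supplies the wiring, and we use it to build a neural network.

**Proposition 3.** *For every target and $\delta>0$, there are $\Omega$, real numbers $\gamma_\omega<0$ and complex numbers $c_\omega\ne0$ such that (5) emulates the target to accuracy $\delta$ with $\tau=1$. Moreover, for some $\omega_1\in\Omega$, at every point $e(p,\theta)$,*

$$|2w_{\omega_1}-h(p)e^{\mathrm i\theta_1}|+2\sum_{\omega\in\Omega\setminus\{\omega_1\}}|w_\omega|<\delta. \tag{6}$$

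## 6 Related Work

**Game-theoretic models of congestion control.** The analyses in [5, 6, 16] use socially concave utilities, and [20] treats symmetric equilibria beyond that class. Utility (1) also defines a Cournot game with firm-specific demand. The sign conditions behind Proposition 1 go back to Hahn [12], and we include that proposition only to mark the boundary. Ghosh [11] gives sharp slope conditions for convergence of continuous best responses in aggregative games, with periodic trajectories when they fail. He also constructs contests in which an attracting cycle coexists with a unique stable equilibrium. We treat gradient play and obtain arbitrary dynamics.

**Chaos and universality in learning.** Chaos has been observed in simulations of TCP [22], and proved for routing games when the step size or demand is large [4]. Following Smale's work on competing species [19], Andrade, Frongillo and Piliouras [2] show that replicator dynamics approximates any flow over a finite horizon, with a freely chosen payoff matrix. Anagnostides et al. [1] simulate nonlinear systems, including Chua's circuit, with autobidders. In our setting there is no interaction structure to design: all senders see one scalar, and in Theorem 1 they share one prescribed profile.

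**Realizing vector fields.** Several ingredients come from this literature.

- Placing eigenvalues and reducing to a center manifold follows Fiedler and Poláčik [9].
- We embed the target as a normally attracting manifold, as in Torres de Lizaur [21].
- Approximation by population models appears in [2, 15], and our density argument is the standard one for neural networks [17].
- Hoppensteadt and Izhikevich [14] wire oscillators through a common medium by their frequencies, using an external input.

To our knowledge, universality of the autonomous system (4), with its single fixed nonlinearity, is new.

## 7 Conclusion

On a congested link with no majority sender, convexity of the delay profile separates contraction from universality. Penalties that level off at high delay fall on the universal side, and even a unique, fair and stable equilibrium need not predict what learning senders do. Guarantees for such utilities must therefore restrict the population, the operating range or the learning rule.

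## A Convex profiles contract

Notation introduced within a proof is local to that proof.

*Proof of Proposition 1.* The Jacobian of (2) is $-\mathrm{diag}(b)-v\mathbf 1^\top$, where on $\mathcal R$

$$b_i=\frac{(1+\beta_i)T}{S^2}+\alpha_iG_i'>0,\qquad v_i=\frac{(1+\beta_i)T(S-2x_i)}{S^3}+\alpha_i(G_i'+x_iG_i'')\ge0.$$

Average these coefficients along the segment between two trajectories $x$ and $x'$. By compactness the averaged $b_i$ are at least some $b_*>0$. Put $y_i=e^{b_*t}(x_i-x_i')$ and $y_0=-\sum_{i\ge1}y_i$. Then

$$\dot y_i=-(b_i-b_*)y_i+v_iy_0,\qquad\dot y_0=\sum_{i\ge1}(b_i-b_*)y_i-\sum_{i\ge1}v_iy_0.$$

The matrix of this system has nonnegative off-diagonal entries and zero column sums. Hence $\sum_{i\ge0}|y_i|$ is nonincreasing, which proves the first claim. In the corresponding norm, the diameter of a compact invariant set is at most $e^{-b_*t}$ times itself, so it is zero. □

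## B Transferring emulation between systems

Let $2\mu_0$ be the minimum of $1$ and all singular values of $D\varphi^1$, and put $c_0=\log(1/\mu_0)$. We may always assume $\delta<\mu_0$. Then all singular values of the derivative of $e^{-1}\Phi^\tau e$ exceed $\mu_0$. A matrix or polynomial is *Hurwitz* if its eigenvalues or roots have negative real parts.

We use four standard theorems.

**Persistence** [7; 13, Theorem 4.1]. After a $C^1$-small perturbation of a vector field or diffeomorphism, a normally attracting manifold is replaced by a $C^1$-close normally attracting manifold. The new manifold is the maximal invariant set in a fixed neighborhood. Consequently emulation, transmission and (6) are open conditions.

**Slow manifolds** [8]. Consider a smooth system $\dot x=f(x,y)$, $\varepsilon\dot y=g(x,y)$. Suppose $g$ vanishes on a graph $y=y_0(x)$ along which $\partial_yg$ is Hurwitz. Over any compact set and for small $\varepsilon>0$, there is a locally invariant graph that converges to $y_0$ in $C^1$. Its normal directions contract at a rate of order $1/\varepsilon$.

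**Center manifolds** [3]. A rest point of a smooth system has a locally invariant $C^3$ manifold tangent to its center subspace. Parameters may be treated as center variables.

**Averaging** [18, Chapter 2]. Let $\dot W=\varepsilon F(W,t)+O(\varepsilon^2)$, with $F$ smooth and periodic in $t$. For $0\le t\le1/\varepsilon$, solutions are within $O(\varepsilon)$ of those of the averaged equation, uniformly while the latter stay in a compact set.

We also need two short lemmas.

**Lemma 1.** *Suppose the flow on a locally invariant manifold $\mathcal N$ emulates the target with time $\tau$. Suppose that along the image of $e$, the linearized flow normal to $\mathcal N$ is $O(e^{-ct})$ with $c\tau>c_0$. Then the ambient flow emulates the target with the same $e$.*

*Proof.* The map $N^t_x$ is block triangular. One diagonal block satisfies (3) by hypothesis, and the other does because $c\tau>c_0$. For integer $t$, the off-diagonal block is a sum of $t$ terms. Each is a product of one diagonal block over time $s$, a bounded factor, and the other diagonal block over time $t-s-1$. Since $\mu^{s+t}_x\ge\mu^s_{\Phi^tx}\mu^t_x$, this block satisfies (3) with an extra factor $O(t)$. A smaller exponent absorbs that factor. □

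In particular, emulation passes from a reduced slow system to the full system for small $\varepsilon$.

**Lemma 2.** *Multiplying a vector field by a positive $C^1$ function preserves normal attraction. On a compact invariant set, it also preserves the property that a trajectory has a positive upper Lyapunov exponent.*

*Proof.* The new flow is $\Psi^t(x)=\Phi^{s(t,x)}(x)$, with $s$ comparable to $t$. Differentiating the integral that defines $s$ gives

$$|D\Psi^tv|\le|D\Phi^sv|+K'\left|\int_0^s|D\Phi^uv|\,du\right|.$$

The same holds with the flows exchanged, which proves the second claim.

The two flows have the same normal maps at corresponding times, because the vector field is tangent to $\mathcal A$. For $0\le u\le s$, applying (3) twice gives $\|N^s_x\|\le K^2e^{-cs}\mu^u_{\Phi^{s-u}x}$. Apply the displayed inequality backward in time from $\Phi^sx$. It shows that the ratio of $\|N\|$ to $\mu$ for the new flow is $O((1+s)e^{-cs})$. □

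## C Networks of tones are universal

*Proof of Proposition 3.* Each small parameter below is chosen after all earlier ones are fixed.

**Step 1: embed the target.** Embed $M$ in $(0,\infty)^m$, with coordinates $I_i$, so that $I_1=h^2$. Let $f$ generate $\varphi^t$, and let $\pi$ be the nearest-point projection onto $M$. For large $\Lambda$, the field $F(I)=f(\pi I)-\Lambda(I-\pi I)$ makes $M$ normally attracting. Extend $F$ smoothly to a compact box $U\subset(0,\infty)^m$ whose interior contains $M$.

**Step 2: approximate by a neural network.** Define

$$\psi(Y)=\frac{Y(1+3Y)}{(1+2Y)^2},\qquad\text{so that}\qquad\psi'(Y)=\frac{1+4Y}{(1+2Y)^3}>0\quad(Y>0).$$

The inverse $\psi^{-1}:(0,3/4)\to(0,\infty)$ is analytic. It is unbounded, so it is not a polynomial. Let $\mathcal L$ be the convex open set of affine functions $L$ with $L(U)\subset(0,3/4)$. Its open subset $\mathcal L_-=\{L\in\mathcal L: L(0)<0\}$ contains all small positive multiples of $I_1-\frac12\min_UI_1$.

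We claim that the functions $\psi^{-1}\circ L$ with $L\in\mathcal L_-$ span a dense subspace of $C^1(U)$. Suppose a continuous functional $\lambda$ annihilates them. By analyticity, $\lambda(\psi^{-1}\circ L)=0$ on all of $\mathcal L$. Differentiate in the linear coefficients of $L$ at a constant function $L\equiv t$. This gives $(\psi^{-1})^{(|\nu|)}(t)\,\lambda(I^\nu)=0$ for every multi-index $\nu$ and every $t\in(0,3/4)$. So $\lambda$ annihilates all polynomials, and $\lambda=0$.

By this density and persistence, there are coefficients $A_{ij}$ and functions $L_j(I)=L_j(0)+\sum_iB_{ij}I_i$ in $\mathcal L_-$, for $1\le j\le r$, such that

$$\dot I_i=2I_i\Big(-1+\sum_jA_{ij}\psi^{-1}(L_j(I))\Big) \tag{7}$$

has a normally attracting copy of $M$, with embedding and time-one map as close to the original as we wish. After a further perturbation, $A_{ij}^\pm=(A_{ij}\pm B_{ij})/2$ are all nonzero.

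**Step 3: make the hidden units dynamic.** Consider complex variables with

$$\dot z_i=z_i\Big(-1+\sum_jA_{ij}|\zeta_j|^2\Big),\qquad\varepsilon_1\dot\zeta_j=\zeta_j\Big(L_j(0)+\sum_iB_{ij}|z_i|^2-\psi(|\zeta_j|^2)\Big). \tag{8}$$

Put $I_i=|z_i|^2$ and $Y_j=|\zeta_j|^2$. Then $\varepsilon_1\dot Y_j=2Y_j(L_j(I)-\psi(Y_j))$. The right side vanishes at $Y_j=\psi^{-1}(L_j(I))$, with derivative $-2Y_j\psi'(Y_j)<0$, and the reduced system is (7).

The arguments of $z_i$ and $\zeta_j$ are constant. So for small $\varepsilon_1$, system (8) emulates the target with $\tau=1$ and $k=m+r$. On the attractor, $z_1$ is as close as we wish to $h(p)e^{\mathrm i\theta_1}$.

**Step 4: make the system quadratic.** Consider

$$\begin{aligned}
\dot z_i&=-z_i+\sum_j(a_{ij}\bar\zeta_j+b_{ij}\zeta_j),\\
\varepsilon_1\dot\zeta_j&=L_j(0)\zeta_j+\sum_i(a_{ij}\bar z_i-\bar b_{ij}z_i)+u_j\bar\zeta_j-v_j\bar u_j,\\
\varepsilon_2\dot a_{ij}&=-a_{ij}+A^+_{ij}z_i\zeta_j,\qquad\quad\ \varepsilon_2\dot b_{ij}=-b_{ij}+A^-_{ij}z_i\bar\zeta_j,\\
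\varepsilon_2\dot u_j&=-u_j-\zeta_j^2-2v_j\bar\zeta_j,\qquad\varepsilon_2\dot v_j=-v_j+u_j\zeta_j.
\end{aligned} \tag{9}$$

For fixed $(z,\zeta)$, the right sides of the last four equations are affine, with eigenvalues $-1$ and $-1\pm\mathrm i\sqrt2|\zeta_j|$. They vanish at

$$a_{ij}=A^+_{ij}z_i\zeta_j,\qquad b_{ij}=A^-_{ij}z_i\bar\zeta_j,\qquad u_j=-\frac{\zeta_j^2}{1+2Y_j},\qquad v_j=u_j\zeta_j.$$

At this point

$$u_j\bar\zeta_j-v_j\bar u_j=-\zeta_j\left(\frac{Y_j}{1+2Y_j}+\frac{Y_j^2}{(1+2Y_j)^2}\right)=-\zeta_j\psi(Y_j).$$

Since $A^++A^-=A$ and $A^+-A^-=B$, the reduced system is (8). So (9) emulates the target for small $\varepsilon_2$.

**Step 5: assign frequencies.** Let $\nu_j=10^j$ and $\omega_i=10^{r+i}$. Let $\Omega$ consist of the *odd* tones $\omega_i,\nu_j,3\nu_j$ and the *even* tones $\omega_i\pm\nu_j,2\nu_j$. Parity here refers to the sum of the coefficients.

In a signed sum of three tones, each power of ten has a coefficient of absolute value at most $9$. The sum therefore vanishes only if every coefficient does. In particular, a vanishing sum contains either no odd tones or exactly two. Those with two odd tones are exactly

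$$\omega_i+\nu_j=(\omega_i+\nu_j),\qquad\omega_i-\nu_j=(\omega_i-\nu_j),\qquad\nu_j+\nu_j=(2\nu_j),\qquad3\nu_j-\nu_j=(2\nu_j).$$

Take $\eta,\rho>0$. Put $\eta_1=1/2$ and $\eta_i=\eta$ for $i>1$, and substitute

$$w_{\omega_i}=\eta_iz_i,\qquad w_{\nu_j}=\eta\zeta_j,\qquad w_{3\nu_j}=\eta v_j,$$

$$w_{\omega_i+\nu_j}=\frac{\mathrm i\rho\,a_{ij}}{\eta_i\eta},\qquad w_{\omega_i-\nu_j}=\frac{\mathrm i\rho\,b_{ij}}{\eta_i\eta},\qquad w_{2\nu_j}=\frac{\mathrm i\rho\,u_j}{\eta^2}.$$

The list of relations gives

$$\begin{aligned}
\Sigma_{\omega_i}&=\frac{2\mathrm i\rho}{\eta_i}\sum_j(a_{ij}\bar\zeta_j+b_{ij}\zeta_j),&\Sigma_{\omega_i+\nu_j}&=2\eta_i\eta\,z_i\zeta_j+O(\rho^2),\\
\Sigma_{\nu_j}&=\frac{2\mathrm i\rho}{\eta}\Big(\sum_i(a_{ij}\bar z_i-\bar b_{ij}z_i)+u_j\bar\zeta_j-v_j\bar u_j\Big),&\Sigma_{\omega_i-\nu_j}&=2\eta_i\eta\,z_i\bar\zeta_j+O(\rho^2),\\
\Sigma_{3\nu_j}&=\frac{2\mathrm i\rho}{\eta}u_j\zeta_j,&\Sigma_{2\nu_j}&=\eta^2(\zeta_j^2+2v_j\bar\zeta_j)+O(\rho^2).
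\end{aligned}$$

Each leading term is a nonzero multiple of the quadratic part of the corresponding equation in (9). Choose $c_\omega\ne0$ to match that part exactly. Take $\gamma_\omega$ to be the linear coefficient, which is $-1$, $L_j(0)/\varepsilon_1$ or $-1/\varepsilon_2$, and so is negative.

For even tones the leading term does not depend on $\rho$. Hence, in these coordinates, (5) differs from (9) by a polynomial field with coefficients $O(\rho^2)$. Choose $\eta$ small, and then $\rho$ small. Persistence gives emulation, and the substitution gives (6). □

## D A single square is universal

*Proof of Proposition 2.* Take the network of Proposition 3. We will set $a=\varepsilon/J$ for a small $\varepsilon>0$.

**Step 1: modal coordinates.** Suppose the $\ell_j$ are distinct and positive, and define

$$D(s)=1+\sum_j\frac{V_j}{s+\ell_j},\qquad N(s)=\frac1J\sum_j\frac{\kappa(\ell_j)}{s+\ell_j}.$$

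The linear part of (4) has characteristic polynomial $\chi(s)=D(s)\prod_j(s+\ell_j)$. By partial fractions, every real monic polynomial of degree $J$ arises from a unique real vector $V$.

Let $\lambda$ be a simple nonreal root of $\chi$. It has right eigenvector $(-V_j/(\lambda+\ell_j))_j$, whose entries sum to $1$, and left eigenvector $(1/(\lambda+\ell_j))_j$. Their product is $D'(\lambda)$. So the coordinate $w$ of $y$ along the right eigenvector contributes $w$ to $\sigma$, and it satisfies

$$\dot w=\lambda w+\varepsilon\frac{N(\lambda)}{D'(\lambda)}\sigma^2. \tag{10}$$

We choose

$$\chi(s)=E(s)\prod_{\omega\in\Omega}\big((s-\varepsilon\gamma_\omega)^2+\omega^2\big),$$

where $E$ is a real monic Hurwitz polynomial of degree $d$, and $J=d+2|\Omega|$. Since $\gamma_\omega<0$, the origin is linearly stable.

**Step 2: tune the couplings.** Write $E(s)=(s+1)^dQ(1/(s+1))$, where $Q$ is a real polynomial of degree at most $d$ with $Q(0)=1$. Put $\Pi(s)=\prod_\omega(s^2+\omega^2)$ and $t_\omega=1/(1+\mathrm i\omega)$. At $\varepsilon=0$, as all $\ell_j\to1$,

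$$\frac{N(\mathrm i\omega)}{D'(\mathrm i\omega)}\longrightarrow\frac{(1+\mathrm i\omega)^{2|\Omega|-1}}{\Pi'(\mathrm i\omega)\,Q(t_\omega)}.$$

The limit equals $c_\omega$ when $Q(t_\omega)$ takes a certain nonzero value $Q_\omega$, which does not depend on $d$.

The points $0,t_\omega,\bar t_\omega$ are distinct. By interpolation there is a real polynomial $Z$ with $Z(0)=0$ and $e^{Z(t_\omega)}=Q_\omega$. Let $Q$ be a Taylor polynomial of $e^Z$ at $0$, of high order $d$. Then $Q(t_\omega)$ is as close as we wish to $Q_\omega$, and $Q$ has no zero in the closed unit disk. Since $|1/(s+1)|\le1$ when $\operatorname{Re}s\ge0$, the polynomial $E$ is Hurwitz.

Fix this $Q$, and then fix distinct $\ell_j$ close to $1$. By persistence, the conclusions of Proposition 3 hold with $c_\omega$ replaced by $N(\mathrm i\omega)/D'(\mathrm i\omega)$, evaluated at $\varepsilon=0$. We make this replacement. Only $\varepsilon$ remains free.

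**Step 3: remove the stable modes.** Let $w_\omega$ be the coordinate for the root $\varepsilon\gamma_\omega+\mathrm i\omega$. Let $\xi$ collect the coordinates for the roots of $E$, chosen smoothly in $\varepsilon$. Then $\dot\xi=B(\varepsilon)\xi+\varepsilon b(\varepsilon)\sigma^2$, with $B(0)$ Hurwitz.

The variables $(\varepsilon w,\varepsilon\xi)$ satisfy the same equations without the factor $\varepsilon$ before the square. Apply the center manifold theorem to them, with $\varepsilon$ as a parameter. We obtain a locally invariant graph $\xi=\varepsilon^{-1}\Xi(\varepsilon w,\varepsilon)$, where $\Xi$ and its derivative vanish at $(0,0)$.

On any bounded set of $w$, this graph is $O(\varepsilon)$ in $C^2$. The linearization normal to it is $B(0)+O(\varepsilon)$, so it contracts at a rate bounded away from zero.

**Step 4: average.** On the graph, put $w_\omega=e^{\mathrm i\omega t}W_\omega$. By (10),

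$$\dot W_\omega=\varepsilon\bigg(\gamma_\omega W_\omega+c_\omega e^{-\mathrm i\omega t}\Big(\sum_{\omega'\in\pm\Omega}W_{\omega'}e^{\mathrm i\omega't}\Big)^2\bigg)+O(\varepsilon^2),$$

where the error bound holds in $C^2$ with respect to $W$. The average of the bracket is the field (5).

Take $\tau=1/\varepsilon\in2\pi\mathbb N$, so that $w=W$ at time $\tau$. Apply averaging to this equation together with its variational equation. It shows that the time-$\tau$ map converges in $C^1$, near the attractor, to the time-one map of (5).

Persistence gives a normally attracting manifold for the time-$\tau$ map. Its images under the flow for short times are nearby invariant sets of the same map. By maximality, it is therefore invariant under the flow. Since $\tau\to\infty$, Lemma 1 shows that (4) emulates the target, with $\tau\ge\tau_0$.

On this manifold, for $0\le t\le2\pi$, we have $\sigma(t)=2\operatorname{Re}\sum_{\omega\in\Omega}e^{\mathrm i\omega t}w_\omega(0)+O(\varepsilon)$. By (6), $\sigma$ transmits $h$.

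Finally,

$$\sigma-\sum_jf_j(\sigma)/\ell_j=\sigma\big(D(0)-\varepsilon N(0)\sigma\big),$$

and $D(0)\to E(0)\Pi(0)/\prod_j\ell_j>0$. This proves the third claim for small $\varepsilon$. □

## E Non-convex profiles are universal

Both theorems use $J$ types of sender, with $R$ identical senders of each type. We always apply Proposition 2 with $\tau_0>2c_0$. The subspace where senders of the same type have equal rates is invariant.

**Lemma 3.** *Multiply the field (2) by a smooth positive function $m(q)$. Suppose that as $R\to\infty$, its restriction to this subspace converges in suitable affine coordinates to (4), in $C^1$ near the attractor and the origin. Suppose also that $mP_j'\le-1/2$ there. Then for large $R$ the full multiplied system emulates the target, and $\sigma$ transmits $h$. If $y=0$ is a rest point, it is linearly stable in the full system.*

*Proof.* Persistence and continuity of eigenvalues give the claims within the subspace. The difference $\Delta$ between two rates of type $j$ satisfies $\dot\Delta=mP_j'\Delta$ exactly. So the normal directions contract at rate at least $1/2$, and Lemma 1 applies. □

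*Proof of Theorem 1.* Choose $q_0>0$ with $\gamma=-G''(q_0)>0$. Put $\eta=1/T$ and $\lambda=(1+\beta)/T$, so that

$$P(q)=1-\frac{\lambda q}{1+\eta q}-\alpha G(q).$$

This expression is smooth in the parameters at $\eta=0$. Evaluating all functions at $q_0$, define

$$b=-P',\qquad X=P/b,\qquad v=b-XP'',\qquad c=\tfrac12(P''+XP''').$$

A sender with rate $X+\xi$ facing delay $q_0+s$ then obeys

$$\dot\xi=-b\xi-vs+cs^2+\xi\big(P'(q_0+s)-P'(q_0)\big)+r(s). \tag{11}$$

Here $r(s)=o(s^2)$ and $r'(s)=o(s)$, locally uniformly in the parameters.

**The operating point.** For a large number $X_0$, take

$$\eta=0,\qquad\alpha_0=\frac1{\gamma X_0^2+\gamma X_0q_0+G-q_0G'},\qquad\lambda_0=\alpha_0(\gamma X_0-G').$$

Both $\alpha_0$ and $\lambda_0$ are positive. Substitution gives

$$b=b_0:=\alpha_0\gamma X_0,\qquad X=X_0,\qquad v=0,\qquad c=c_*:=\tfrac12\alpha_0(\gamma-X_0G''').$$

For large $X_0$ we have $c_*\ne0$.

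At $\eta=0$, use $(b,\alpha)$ as coordinates in place of $(\lambda,\alpha)$. Then

$$v=b-\frac{\alpha\gamma}{b}\big(1-bq_0-\alpha(G-q_0G')\big).$$

At the operating point,

$$\frac{\partial v}{\partial\alpha}=-\frac{\gamma\alpha_0}{b_0}\big(\gamma X_0^2-G+q_0G'\big),$$

which is nonzero for large $X_0$. Fix such an $X_0$. By the implicit function theorem, $\lambda,\alpha,X$ and $c$ are smooth functions of $(b,v,\eta)$ near $(b_0,0,0)$.

**The population.** Apply Proposition 2 with $\kappa(\ell)=c(b_0\ell,0,0)/c_*$, taking the $\ell_j$ sufficiently close to $1$. Give type $j$ the parameters determined by

$$b_j=b_0\ell_j,\qquad v_j=b_0V_j/R.$$

The rates $X_j$ must produce the delay $q_0$. This requires $\eta\big(R\sum_jX_j-q_0\big)=1$. The left side vanishes at $\eta=0$. For large $R$ it exceeds $1$ at $\eta=4/(RJX_0)$, because $X_j\ge X_0/2$. So there is a solution $\eta=O(1/R)$.

Set $T=1/\eta$ and $\beta_j=\lambda_jT-1$, which is positive for large $R$. All pairs $(\lambda_j,\alpha_j)$ are as close as we wish to $(\lambda_0,\alpha_0)$. This gives the third claim.

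**The limit.** Let $K=c_*/(ab_0)$ and $y_j=KR^2\xi_j$. Since $s=R\sum_j\xi_j$, we have $\sigma=KR(q-q_0)$. Equation (11) becomes

$$\dot y_j=b_0\big(-\ell_jy_j-V_j\sigma+a\kappa(\ell_j)\sigma^2\big)+o(1),$$

in $C^1$ on bounded sets. Also $P_j'/b_0\to-\ell_j$. Lemma 3 with $m=1/b_0$ gives emulation and transmission, since a constant factor only rescales time. On the attractor all rates are close to $X_0$ and $q$ is close to $q_0$, so it lies in $\mathcal R$. □

## F Unique equilibria without convergence

*Proof of Theorem 2.* Decrease $\delta$ if necessary, and choose $H$ with $\max h+\delta<H<q_0-q_1$. Write $Q=1-G$, so that $Q=Ae^{-q}$ for $q\ge q_1$, with $A>0$.

Choose $0<q_a<q_b<q_1$ such that $G'>0$ and $G''<0$ on $[q_a,\infty)$, and put $q_c=q_0+H$. Fix three smooth functions with values in $[0,1]$:

- $\chi_1$ is $0$ up to $q_a$ and $1$ from $q_b$ on;
- $\chi_2$ equals $\chi_1$ up to $q_c$, is nonincreasing after $q_c$, and is $0$ from $q_c+1$ on;
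- $\chi_3$ is $1$ where $|q-q_0|\le\max h+\delta$, and is supported in $|q-q_0|<H$.

Apply Proposition 2 with $\kappa\equiv1$ and the $\ell_j$ sufficiently close to $1$. Put $\rho_j(q)=\chi_3(q)f_j(q-q_0)/\ell_j$. Its third conclusion is preserved under convex combination with $\sigma$, so

$$q-q_0-\sum_j\rho_j(q)\ \text{ has the sign of }\ q-q_0\quad\text{for all real }q. \tag{12}$$

**The profiles.** Let $n=RJ$, $T=n-q_0$ and $\Lambda(q)=(1+\beta)q/(T+q)$. Define

$$Q_j=Q\exp\left(\chi_1\log\ell_j+\int_0^q\frac{\rho_j}{R+\rho_j}\right),\qquad G_j=1-Q_j-\chi_2\Lambda.$$

By (1), $P_j=Q_j-(1-\chi_2)\Lambda$.

Taking the $\ell_j$ close to $1$ and then $R$ large makes $G_j$ as close to $G$ in $C^3$ as we wish. It equals $G$ on $[0,q_a]$. On $[q_a,q_c+1]$ it inherits the strict inequalities $G'>0$ and $G''<0$. Beyond that interval it is $1$ minus a positive multiple of $e^{-q}$. So $G_j$ is an S-shaped profile.

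**Marginal utilities.** For $q_1\le q\le q_c$, a sender of type $j$ with rate $x$ has marginal utility

$$P_j+xP_j'=-Q_j'(q)\left(1+\frac{\rho_j(q)}R-x\right), \tag{13}$$

where $-Q_j'>0$. Allow $q=S-T$ to be negative, and use right derivatives at $q=0$. We claim two sign rules.

**(i)** If $q\le q_c$ and $x<1+\rho_j(q)/R$, the marginal utility is positive.

For $q<0$ it equals $1$. On $[0,q_b]$ we have $Q+Q'=Q(1-\Gamma')>0$, so by closeness $P_j+xP_j'\ge P_j+P_j'>0$. On $[q_b,q_1]$ it equals $Q_j(1-x\Gamma')>0$. On $[q_1,q_c]$, use (13).

**(ii)** If $q\ge q_1$ and $x>1+\rho_j(q)/R$, the marginal utility is negative.

On $[q_1,q_c]$, use (13). Beyond $q_c$ it equals $Q_j(1-x)-\tilde\Lambda-x\tilde\Lambda'$, where $\tilde\Lambda=(1-\chi_2)\Lambda$ is nonnegative and nondecreasing.

**The equilibrium.** Consider a pure Nash equilibrium. If $q<q_0$, rule (i) gives $x_i\ge1+\rho_j(q)/R$ for every sender $i$ of type $j$. Summing yields $q-q_0\ge\sum_j\rho_j(q)$, contrary to (12). If $q>q_0$, rule (ii) gives the reverse inequality, again contrary to (12). So $q=q_0$, and the two rules force every rate to equal $1$.

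Conversely, suppose one sender moves from this profile to rate $1+u$, so that $q=q_0+u$. For large $R$ we have $|\rho_j(q_0+u)|/R<|u|$ for all $u\ne0$. By (i) and (ii), the marginal utility has the sign of $-u$. So the profile is an equilibrium.

**Emulation.** Write the rate of type $j$ as $1+y_j/R$, so that $\sigma=q-q_0$. By (13),

$$\dot y_j=-Q_j'(q)\big(\rho_j(q)-y_j\big).$$

On $[q_1,q_c]$ we have $-e^qQ_j'/A\to\ell_j$ in $C^1$. Also $\chi_3=1$ near the attractor and the origin. Lemma 3 with $m=e^q/A$ gives emulation, transmission and linear stability. Lemma 2 gives normal attraction in the original clock.

**Regret.** Let $K$, independent of $R$, bound all $|\rho_j|$, and all $|y_j|$ on the attractor. Against any profile on the attractor, (i) and (ii) show that a sender's utility increases for rates below $1-K/R$ and decreases for rates above $1+K/R$. So it suffices to consider comparison rates $x'$ between these values.

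On that interval the utility is concave, since $2Q_j'+xQ_j''\to-A\ell_je^{-q}$. Hence

$$u_i(x',x_{-i})-u_i(x)\le\dot x_i\,(x'-x_i)=-\frac12\frac{d}{dt}(x'-x_i)^2.$$

The regret is therefore at most $2K^2/R^2$, which is less than $\delta$ for large $R$.

**Average utility.** Let $u_i^*$ be the equilibrium utility. As $R\to\infty$, both $u_i^*e^{q_0}$ and $u_ie^q$ tend to $A\ell_j$, uniformly on the attractor.

Consider one carrier period starting at $e(p,\theta)$, and let $\Delta$ be its length in the clock $s$. For large $R$, the utility accumulated in this period is

$$\int u_ie^q\,ds\le e^\delta u_i^*e^{q_0}\Delta.$$

Because $q-q_0$ transmits $h$, the real time elapsed is

$$\int e^q\,ds\ge e^{-\delta}e^{q_0}\Delta\,\mathcal B(h(p)).$$

Since $\mathcal B$ is increasing, summing over consecutive periods gives the stated bound. □

*Proof of Corollary 1.* Let $\varphi^t$ be the geodesic flow of a closed hyperbolic surface. The map $\varphi^1\times\mathrm{id}$ has a strictly invariant, uniformly expanding cone field around its unstable direction, with constants independent of $k$. For small $\delta$, the same cone field works for $e^{-1}\Phi^\tau e$. So every trajectory on the attractor has a positive Lyapunov exponent, in either clock by Lemma 2.

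A small change of weights is a $C^1$-small change of (2) near the attractor, so persistence applies.

Finally, let $E_\eta$ be the discrete update. Near the attractor, $E_\eta^{\lfloor1/\eta\rfloor}$ converges in $C^1$ to the time-one map of (2) as $\eta\to0$. It therefore has a nearby normally attracting manifold. The image of this manifold under $E_\eta$ is a nearby invariant set of the same iterate. By maximality, the manifold is invariant under $E_\eta$, and hence is an attractor for it. □
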